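# Fragility of PI Passivity–based Control: An Exact Condition for a Class of Port–Hamiltonian Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A PI passivity–based controller feeds back an output that depends on parameters of the plant's energy function. Aranovskiy, Ortega and Cisneros conjectured that sufficiently accurate estimates of these parameters preserve stability. We show that, as a global statement, this is false. We consider port–Hamiltonian systems with constant interconnection and damping and a nonsingular un–actuated block. The energy has a positive definite Hessian and a separate, strongly convex actuated part. We give an algebraic condition on the integral gain that is *necessary and sufficient* for the conjecture to hold for all such energies. When it fails, there is a *single* plant whose nominal loop is globally asymptotically stable, yet oscillates for a sequence of errors tending to zero. In an explicit fourth–order example, arbitrarily small errors produce unbounded trajectories, and we find the exact order of the accuracy required for a given energy range. A second example is arbitrarily close to linear.

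## I. INTRODUCTION

A stability certificate is of practical use only if it survives small errors in the data of the design. For the PI passivity–based controller (PI–PBC) of [2], these data include the passive output of the incremental model. In the setting of Aranovskiy, Ortega and Cisneros [1], that output contains an unknown diagonal matrix $D$ of energy parameters. They show that a particular diagonal structure of the gains makes knowledge of $D$ unnecessary.

For other gains, the obvious remedy is to replace $D$ by an estimate $D_0$. It is conjectured in [1, Subsection V-C] that stability is retained when $D-D_0$ is small. The question is left open there because the available Lyapunov function is not strict. A positive answer would remove the restriction on the gains whenever $D$ is approximately known.

We settle the question for the port–Hamiltonian (pH) systems of [1, Subsection VI-A], under the two assumptions of Section II.

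- **C1** An algebraic condition on the damping, the interconnection and the integral gain decides whether the conjecture holds for all admissible energies.
- **C2** The condition holds for all gains if the undamped, un–actuated directions act on the actuated coordinates with rank at most one. Otherwise it fails for almost all integral gains. When that rank equals the number of inputs, only the integral action of [1] satisfies it.
- **C3** There is a plant of order four which, for every non–diagonal integral gain, has unbounded trajectories for an open half of all small errors. Its un–actuated energy grows with any prescribed power $p\in[1,2)$. The relative accuracy needed for convergence from a large energy level $\mathcal E$ is of exact order $\mathcal E^{-(2-p)/p}$.
- **C4** The conjecture fails even with the Hessian of the energy uniformly close to the identity. It becomes true when two–sided Hessian bounds are combined with a structural detectability condition.

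The closest positive result that we know is [3], where a cross term gives a strict Lyapunov function for power converters with quadratic energy and positive definite damping. We borrow this device and apply it to one component of the integrator state. The integral controllers of [4] dispense with knowledge of the damping, but use the gradient of the energy.

On the negative side, converse passivity theorems [5], [6] associate to a non–passive controller some passive plant that it destabilizes. Similarly, $D$–stability of a matrix can be lost under small perturbations [7], [8]. In both cases the offending plant, or scaling, changes with the perturbation. In the conjecture the plant is fixed first, so no asymptotically stable linear loop can refute it.

The mechanism behind our examples is the classical destabilizing effect of circulatory forces [9]. Fitting a convex function to a prescribed cycle is an idea also used in optimization [10], and Lemma 5 adapts the transversality argument for generic observability [11].

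Section II states the problem and Section III collects the lemmata. The main result is proved in Section IV, and Section V adds two complements. The examples are in Section VI, and Section VII concludes.

**Notation.** $|\cdot|$ is the Euclidean or induced norm, $j=\sqrt{-1}$, and $\dagger$ is the conjugate transpose. We set $\mathbb J:=\begin{bmatrix}0&1\\-1&0\end{bmatrix}$. The positive constants $c,C$ may change from line to line. GAS stands for globally asymptotically stable.

## II. PROBLEM FORMULATION

### A. PI–PBC with estimated parameters

Consider the system
$$
\dot x=A\nabla H(x)+Gu,\qquad A=J-R,\qquad G=\begin{bmatrix}0\\G_2\end{bmatrix},\tag{1}
$$
where $J=-J^\top$ and $R=R^\top\ge0$ are constant and $G_2\in\mathbb R^{m\times m}$ is nonsingular. The state is $x=\mathrm{col}(x_u,x_a)$, with $x_a\in\mathbb R^m$, $x_u\in\mathbb R^l$ and $l=n-m$. Matrices are partitioned accordingly. As in [1],
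$$
H(x)=H_u(x_u)+H_a(x_a),\qquad H_a(x_a)=\sum_{i=1}^m d_i\phi_i(x_{a,i}),
$$
with $D:=\mathrm{diag}\{d_i\}>0$ and $\Phi:=\mathrm{col}(\phi_i')$.

Given a set point $x^*$, let $\tilde\Phi:=\Phi(x_a)-\Phi(x_a^*)$. The controller under study is
$$
e_0=G_2^\top D_0\tilde\Phi,\qquad \dot z=-K_Ie_0,\qquad u=-K_Pe_0+z,\tag{2}
$$
with symmetric $K_P,K_I>0$ and diagonal $D_0>0$. The *relative error* is the diagonal matrix $E$ defined by $D=(I+E)D_0$.

### B. Assumptions

**Assumption 1.** The block $A_{uu}$ is nonsingular.

**Assumption 2.** $H$ is $C^2$, with $H(0)=0$ and $\nabla H(0)=0$. Everywhere, $\nabla^2H_u>0$ and $d_i\phi_i''\ge\mu$ for some constant $\mu>0$. Moreover, $A\nabla H(x^*)+Gu^*=0$ for some $u^*$.

Assumption 1 is in force throughout. A pair $(H,x^*)$ verifying Assumption 2 is called *admissible*.

Write $\tilde x=x-x^*=\mathrm{col}(\xi,\tilde x_a)$. The shifted energy of [2] is
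$$
U(\tilde x):=H(x)-H(x^*)-\tilde x^\top\nabla H(x^*)=U_u(\xi)+U_a(\tilde x_a).
$$
It is convex with a unique minimizer at zero, hence radially unbounded. Define
$$
v:=\nabla U_u,\quad y:=\nabla U_a=D\tilde\Phi,\quad \zeta:=G_2(z-u^*),\quad Q:=\nabla U^\top R\,\nabla U .
$$
The closed loop is
$$
\begin{aligned}
\dot\xi&=A_{uu}v+A_{ua}y,\\
\dot{\tilde x}_a&=A_{au}v+(A_{aa}-P)y+\zeta,\\
\dot\zeta&=-My,
\end{aligned}\tag{3}
$$
where $P:=G_2K_PG_2^\top(I+E)^{-1}$, $M:=S^{-1}$, and
$$
S:=(I+E)S_0,\qquad S_0:=(G_2K_IG_2^\top)^{-1}.
$$
Along (3),
$$
\dot U=-Q-y^\top Py+y^\top\zeta.\tag{4}
$$

We say that (2) *regulates* the plant if $(x^*,u^*)$ is Lyapunov stable, all trajectories are bounded, and $y\to0$, $Q\to0$. For $E=0$ this is [1, Lemma 2]. It follows from
$$
W_0:=U+\tfrac12\zeta^\top S_0\zeta,\qquad \dot W_0=-Q-y^\top Py.\tag{5}
$$
The problem is to decide whether regulation persists for all sufficiently small $E$.

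### C. Discussion

- **R1** Admissible pairs satisfy Assumptions 1–3 of [1], by [1, Proposition 2]. Our counterexamples therefore also apply to the general class of that paper.
- **R2** Assumption 1 is necessary for asymptotic stability. Indeed, every small $v\in\ker A_{uu}$ gives an equilibrium of (3), with $y=0$ and $\zeta=-A_{au}v$.
- **R3** The answer involves the subspaces
$$
\mathcal N:=\ker R_{uu},\qquad \mathcal V:=J_{au}\mathcal N,\qquad \mathcal N_0:=\mathcal N\cap\ker J_{au}.
$$
Since $R\ge0$, the block $R_{au}$ vanishes on $\mathcal N$. Hence $A_{uu}=J_{uu}$ and $A_{au}=J_{au}$ on $\mathcal N$.
- **R4** The decisive condition is
$$
a_i\,(S_0b)_i=b_i\,(S_0a)_i\qquad\text{for all }a,b\in\mathcal V,\ i=1,\dots,m.\tag{C}
$$
Equivalently, the bilinear form $a^\top Sb$ is symmetric on $\mathcal V$ for every diagonal $E$.

## III. PRELIMINARY LEMMATA

We first describe the motions that could prevent convergence of the nominal loop.

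**Lemma 1.** Let $(H,x^*)$ be admissible and $E=0$. The loop is GAS if $\xi\equiv0$ is the only bounded solution of
$$
\dot\xi=J_{uu}\nabla U_u(\xi),\qquad \nabla U_u(\xi(t))\in\mathcal N_0\quad\text{for all }t\in\mathbb R.\tag{6}
$$
This is the case whenever
$$
a^\top J_{uu}b=0\qquad\text{for all }a,b\in\mathcal N_0.\tag{7}
$$

*Proof.* By (5) and LaSalle's principle, a solution in a positive limit set has $y\equiv0$ and $Q\equiv0$. Thus $\tilde x_a=0$, $v\in\mathcal N$, $\dot\xi=A_{uu}v$, and $J_{au}v=-\zeta$ is constant. Since $\xi$ is bounded and $A_{uu}$ is nonsingular, the time average of $v$ is zero. Hence $\zeta=0$, and (6) holds.

Under (7), every solution of (6) satisfies $[v(t)-v(s)]^\top[\xi(t)-\xi(s)]=0$. By strict convexity $\xi$ is constant. Then $A_{uu}v=0$, so $\xi=0$. ∎

Call $U_u$ a *profile* if it is $C^\infty$, vanishes at zero together with its gradient, and has a positive definite Hessian everywhere. The next lemma lets us construct counterexamples directly in the form (3).

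**Lemma 2.** For every profile $U_u$ there is an admissible pair, with $x^*\ne0$ and $H_a=\frac12|x_a|^2$, whose shifted energy is $U=U_u+\frac12|\tilde x_a|^2$.

*Proof.* Take a small $g\neq0$ with $[A_{uu}\ \ A_{ua}]\,g=0$. Since $\nabla U$ is a local diffeomorphism, there is $x^*\ne0$ with $\nabla U(-x^*)=-g$. Set $H(x):=U(x-x^*)+g^\top x-U(-x^*)$. Then $H(0)=0$, $\nabla H(0)=0$ and $\nabla H(x^*)=g$. ∎

When (C) fails, small errors sustain slow oscillations in suitably chosen linear plants.

**Lemma 3.** Suppose that (C) fails. For every sufficiently small $\omega>0$ there are a diagonal $E=O(\omega)$, a real symmetric $\Sigma>0$ and complex vectors $\hat\xi,\hat v,\hat y,\hat\zeta$ such that:

(i) $\hat v=\Sigma\hat\xi$;

(ii) $(\xi,v,y,\zeta)=\mathrm{Re}[(\hat\xi,\hat v,\hat y,\hat\zeta)e^{j\omega t}]$ satisfies the equations (3) with $\tilde x_a=y$;

(iii) $\hat y\ne0$, $\hat\xi\ne\hat v$, and $J_{au}v(t)\ne0$ for all $t$.

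*Proof.* There are $a,b\in\mathcal N$ and a diagonal $E_0$ with $|E_0|=1$ such that
$$
\beta:=(J_{au}a)^\top(E_0S_0-S_0E_0)(J_{au}b)\neq0 .
$$
Exchanging $a$ and $b$ if necessary, assume $\gamma:=2a^\top J_{uu}b\ge0$. Put
$$
v_0:=a+jb,\qquad g:=J_{uu}v_0,\qquad q:=J_{au}v_0.
$$
Assumption 1 gives $g\neq0$. Since $\beta\ne0$, the real and imaginary parts of $q$ are linearly independent.

Let $E=\tau E_0$ with $|\tau|\le\frac12$. Fix $\kappa$ such that $2\kappa|g|^2\ge1+2|S||q|^2$ for all these $\tau$, and define
$$
\begin{aligned}
\hat v&:=v_0-j\kappa\omega g, &
\hat y&:=j\omega\,[M+j\omega(P-A_{aa})-\omega^2I]^{-1}A_{au}\hat v,\\
\hat\zeta&:=-M\hat y/(j\omega), &
\hat\xi&:=(A_{uu}\hat v+A_{ua}\hat y)/(j\omega).
\end{aligned}
$$
Then (ii) holds. All the following estimates are uniform in $\tau$. As $\omega\to0$ we have $\hat y=j\omega Sq+O(\omega^2)$, $\hat v\to v_0$ and $|\hat\xi|\to\infty$. This gives (iii).

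Since $R_{uu}v_0=0$,
$$
\hat v^\dagger A_{uu}\hat v=j\gamma+2j\kappa\omega|g|^2+O(\omega^2),\qquad
\hat v^\top A_{uu}\hat v=O(\omega^2).
$$
Using also $A_{ua}^\top v_0=-q$, we obtain
$$
\hat v^\dagger\hat\xi=\frac\gamma\omega+2\kappa|g|^2-q^\dagger Sq+O(\omega),\qquad
\hat v^\top\hat\xi=-q^\top Sq+O(\omega).
$$
The imaginary part of the first expression is $-\tau\beta+O(\omega)$ and is continuous in $\tau$. It therefore vanishes at some $\tau=O(\omega)$. For this $\tau$ and small $\omega$, the choice of $\kappa$ gives $\hat v^\dagger\hat\xi>|\hat v^\top\hat\xi|$.

Let $X:=[\mathrm{Re}\,\hat\xi\ \ \mathrm{Im}\,\hat\xi]$ and $V:=[\mathrm{Re}\,\hat v\ \ \mathrm{Im}\,\hat v]$. Because $\hat v^\dagger\hat\xi$ is real, the $2\times2$ matrix $B:=V^\top X$ is symmetric. Its eigenvalues are $\frac12(\hat v^\dagger\hat\xi\pm|\hat v^\top\hat\xi|)>0$. Set
$$
\Sigma:=VB^{-1}V^\top+I-X(X^\top X)^{-1}X^\top .
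$$
Then $\Sigma X=V$ and $\Sigma\ge0$. A vector in $\ker\Sigma$ has the form $Xh$ with $Bh=0$, so $\Sigma>0$. ∎

The matrix $\Sigma$ changes with $E$. The next lemma places countably many of these linear plants, at different amplitudes, inside a single nonlinear one.

**Lemma 4.** For $k\ge1$, let $\Sigma_k>0$ be symmetric and let $\Gamma_k\subset\mathbb R^l\setminus\{0\}$ be compact. There are a profile $U_u$ and numbers $r_k>0$ such that $|\xi|\ge k$ and $\nabla U_u(\xi)=\Sigma_k\xi$ on $r_k\Gamma_k$.

*Proof.* Let $\Sigma_0=I$, $|\xi|_k^2:=\xi^\top\Sigma_k\xi$ and $V_0:=\frac12|\xi|^2$. Suppose that $V_k$ is a profile equal to $\frac12|\xi|_k^2$ plus a constant outside a compact set. If $k\ge1$, choose $r_k$ so that $r_k\Gamma_k$ avoids this set and the ball of radius $k$. Choose an ellipsoid $B_k=\{|\xi|_k\le\rho_k\}$, $\rho_k>0$, containing all these sets and all previous ellipsoids.

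Take a smooth $f$ with $f(s)=s^2/2$ for $0\le s\le\rho_k+1$, $f''>0$, and $f'$ bounded on $[0,\infty)$. Outside $B_k$, replace the term $\frac12|\xi|_k^2$ of $V_k$ by $f(|\xi|_k)$. The result is a profile $V$ of linear growth.

Let $\bar V:=\frac12|\xi|_{k+1}^2-C_k$, with $C_k$ so large that $\bar V\le V-1$ on $B_k$. Take a smooth convex $\theta$ with $\theta(s)=|s|$ for $|s|\ge1$, and form the regularized maximum
$$
V_{k+1}:=\tfrac12\,[V+\bar V+\theta(V-\bar V)].
$$
Its Hessian is a convex combination of $\nabla^2V$ and $\Sigma_{k+1}$ plus a positive semidefinite matrix. Moreover, $V_{k+1}=V_k$ on $B_k$, and $V_{k+1}=\bar V$ outside a compact set. This completes the induction.

The sequence $V_k$ is eventually constant on every compact set, and its limit is the required profile. ∎

Finally, the nominal loop can be made GAS without disturbing the prescribed oscillations.

**Lemma 5.** Let $\mathcal V\ne\{0\}$, let $U_u$ be a profile, and let $\Gamma$ be a closed set on which $\nabla U_u\notin\mathcal N_0$. There is a profile with the same gradient on $\Gamma$ for which (6) has only the zero solution.

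*Proof.* By summing sufficiently small bump functions, choose a smooth $\rho\ge0$ with zero set $Z:=\Gamma\cup\{0\}$ and
$$
(\rho+|\nabla\rho|+|\nabla^2\rho|)(1+|\xi|)^{l+1}\le\lambda_{\min}(\nabla^2U_u(\xi)).
$$
Let $\pi$ range over the polynomials of degree at most $l+1$, a space of dimension $N$. For small $\pi$, the function $U^\pi:=U_u+\rho\pi$ is a profile with unchanged gradient on $Z$.

Fix $h\ne0$ orthogonal to $\mathcal N_0$. Let $X:=J_{uu}\nabla U^\pi$, and consider the Lie derivatives
$$
F_i:=L_X^i(h^\top\nabla U^\pi),\qquad i=0,\dots,l.
$$
The function $F_i$ involves derivatives of $U^\pi$ up to order $i+1$. Those of order $i+1$ enter only through $\partial^{i+1}U^\pi[h,X,\dots,X]$, which is a nonzero linear functional of them when $X\neq0$. For $\xi\notin Z$, the map from $\pi$ to the derivatives of $U^\pi$ at $\xi$, of orders $0$ to $l+1$, is an affine bijection.

Hence $(F_0,\dots,F_l)$ is a submersion on the open set of pairs $(\xi,\pi)$ with $\xi\notin Z$ and $X\ne0$. Its zero set there is empty or a manifold of dimension $N-1$. The projection of this set onto the space of polynomials has measure zero. Choose a small $\pi$ outside the projection.

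Along a solution of (6) for $U^\pi$, all the $F_i$ vanish. By Assumption 1, $X\neq0$ on it wherever $\xi\ne0$. The solution must therefore stay in $Z$. It cannot meet $\Gamma$, so it is zero. ∎

## IV. THE EXACT CONDITION FOR ROBUSTNESS

**Proposition 1.** Fix $J,R,G$ verifying Assumption 1, and gains $K_P,K_I>0$.

(i) Suppose that (C) holds. For each $\mu>0$ there is $\delta>0$ such that (2) regulates every admissible pair with constant $\mu$ whenever $|E|\le\delta$. If the loop is GAS for $E=0$, it is GAS for $|E|\le\delta$.

(ii) Suppose that (C) fails. There is an admissible pair, with $H\in C^\infty$, $H_a=\frac12|x_a|^2$ and $x^*\neq0$, whose loop is GAS for $E=0$, but has a periodic solution with $y\not\equiv0$ for each term of a sequence $E_k\to0$.

Thus every admissible pair tolerates all sufficiently small errors if and only if (C) holds.

*Proof.* (i) Let $\Pi$ be the orthogonal projector onto $\mathcal V$. Put $\bar\Pi:=I-\Pi$, $\eta:=\bar\Pi\zeta$, and
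$$
\Lambda:=\Pi S+S^\top\Pi-\Pi S\Pi+\bar\Pi S_0\bar\Pi .
$$
By (C), $\Pi S\Pi$ is symmetric. Hence $\Lambda=\Lambda^\top$ and $\Pi(\Lambda-S)=0$. For $E=0$ we have $\Lambda=S=S_0$, so $|\Lambda-S|\le C|E|$.

Let $|E|\le\varepsilon$ and consider
$$
W:=U+\tfrac12\zeta^\top\Lambda\zeta-\varepsilon\,\eta^\top\tilde x_a .
$$
Since $U_a\ge\frac\mu2|\tilde x_a|^2$, this function is positive definite and radially unbounded for small $\varepsilon$. From (3), (4) and $SM=I$,
$$
\begin{aligned}
\dot W={}&-Q-y^\top Py-\eta^\top(\Lambda-S)My-\varepsilon|\eta|^2\\
&-\varepsilon\,\eta^\top[\bar\Pi A_{au}v+(A_{aa}-P)y]+\varepsilon\,\tilde x_a^\top\bar\Pi My .
\end{aligned}
$$

Write $\mathcal D:=Q+|y|^2$. The matrix $\bar\Pi A_{au}$ vanishes on $\ker R_{uu}$, so
$$
|\bar\Pi A_{au}v|\le C|R^{1/2}\mathrm{col}(v,0)|\le C\mathcal D^{1/2}.
$$
Also, $|\tilde x_a|\le|y|/\mu$, and $y^\top Py\ge c|y|^2$ for small $E$. Therefore
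$$
\dot W\le-c\mathcal D-\varepsilon|\eta|^2+C\varepsilon|\eta|\mathcal D^{1/2}+C\varepsilon\mathcal D\le-(c-C\varepsilon)\mathcal D .
$$
The constants depend only on $J,R,G,K_P,K_I$ and $\mu$. Taking $\delta=\varepsilon$ small, regulation follows from LaSalle's principle.

Every positive limit set lies in $\{y=0\}$, where (3) does not depend on $E$. It is thus a compact invariant set of the nominal loop. If that loop is GAS, the set is the equilibrium.

(ii) Apply Lemma 3 along a sequence $\omega_k\to0$. This gives $E_k\to0$, matrices $\Sigma_k$, and ellipses $\Gamma_k$ traced by $\xi(t)$. By parts (i) and (iii) of that lemma, $J_{au}\Sigma_k\xi\ne0$ on $\Gamma_k$.

Apply Lemma 4, and then Lemma 5 to the closed set $\Gamma=\bigcup_kr_k\Gamma_k$. Realize the resulting profile by Lemma 2. The nominal loop is GAS by Lemma 1. On $r_k\Gamma_k$ we still have $\nabla U_u(\xi)=\Sigma_k\xi$. Hence the $k$th sinusoid, multiplied by $r_k$, solves the nonlinear system (3) for $E=E_k$. ∎

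The proof of Lemma 3 explains why a large proportional gain does not help. On a motion of frequency $\omega$, the proportional term dissipates power of order $\omega^2$. The skew–symmetric part of $S$ can supply power of order $|E|\omega$. The second effect dominates on slow enough motions.

## V. ADDITIONAL REMARKS ON THE CONDITION

### A. Which integral gains are robust?

**Corollary 1.**

(i) If $\dim\mathcal V\le1$, then (C) holds for all $K_I>0$. This includes the cases $m=1$ and $R_{uu}>0$.

(ii) If $\dim\mathcal V\ge2$, then (C) fails for almost all $K_I>0$.

(iii) If $\mathcal V=\mathbb R^m$, then (C) holds if and only if $G_2K_IG_2^\top$ is diagonal.

*Proof.* The identity in (C) is trivial for parallel $a,b$, which proves (i). For (ii), take independent $a,b\in\mathcal V$ and an index with $a_i\ne0$. Then (C) imposes the nontrivial linear equation $[S_0(a_ib-b_ia)]_i=0$ on the symmetric matrix $S_0$, and $K_I\mapsto S_0$ is a diffeomorphism. For (iii), taking distinct coordinate vectors as $a,b$ shows that $S_0$ must be diagonal. The converse is immediate. ∎

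In case (iii), the surviving integrators are $\dot z=-G_2^{-1}\Gamma_I\tilde\Phi$, with $\Gamma_I>0$ diagonal. These are exactly the integrators of [1, Proposition 1]. As long as $H_u$ is unknown, knowing $D$ to any fixed positive tolerance therefore allows no integral gain in (2) beyond those available with no knowledge of $D$.

### B. Assumptions that restore the conjecture

When (C) fails, a margin requires further information about $H_u$.

**Proposition 2.** Suppose that Assumption 1 and (7) hold, and fix $K_P,K_I>0$ and $0<\mu\le L$. There is $\delta>0$ such that the loop is globally exponentially stable for all $|E|\le\delta$ and all admissible pairs with $\mu I\le\nabla^2H\le LI$.

*Proof.* Let $\mathcal U$ be the set of $\mu$–strongly convex functions $U=U_u+U_a$ with $L$–Lipschitz gradient and minimum $U(0)=0$. It is compact for locally uniform convergence of gradients, and invariant under the scalings $U\mapsto r^{-2}U(r\,\cdot)$. The proof of Lemma 1 applies to each of its members, so all their nominal loops are GAS.

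There is a common $T$ such that $W_0(T)\le\frac12W_0(0)$ along all these nominal loops. Otherwise, after scaling, there would be solutions with $W_0(0)=1$ and $W_0(k)>\frac12$, for $k=1,2,\dots$ A subsequence would converge to a nominal solution, for some $U\in\mathcal U$, with $W_0\ge\frac12$ for all $t\ge0$. This contradicts GAS.

The vector fields are uniformly Lipschitz, and $E$ changes them by at most $C|E|$ times the norm of the state. By Gronwall's inequality, $W_0(T)\le\frac34W_0(0)$ for small $E$. Iteration completes the proof. ∎

The two examples below show that neither the lower Hessian bound nor (7) can be dropped.

## VI. EXAMPLES

In both examples $m=2$, $G_2=I$ and $y=\tilde x_a$. The plant is obtained from its profile by Lemma 2.

### A. Unbounded trajectories and the required accuracy

Fix $1\le p<2$ and let
$$
J=\begin{bmatrix}\mathbb J&I\\-I&0\end{bmatrix},\qquad
R=\begin{bmatrix}0&0\\0&I\end{bmatrix},\qquad
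U_u=\frac{(1+|\xi|^2)^{p/2}-1}{p}.\tag{8}
$$
This plant is analytic and globally Lipschitz, and it does not depend on the gains. It is open–loop GAS by LaSalle's principle. Since $\dim\mathcal V\le\min\{m,l\}$, Proposition 1 and Corollary 1 exclude admissible counterexamples of lower order.

For $E=\mathrm{diag}\{E_1,E_2\}$, define
$$
\nu:=\tfrac12(E_1-E_2)(K_I^{-1})_{12},\qquad
\mathcal E:=U_u+|y|^2+|\zeta|^2,\qquad \alpha:=\frac p{2-p}.
$$

**Proposition 3.** Consider (8) with any $K_P,K_I>0$. There are $\delta,c_1,c_2>0$ such that the following holds for $|E|\le\delta$.

(i) The equilibrium is locally exponentially stable. It is GAS if $\nu=0$. Otherwise, it attracts every solution with $\mathcal E(0)\le c_1|\nu|^{-\alpha}$.

(ii) If $\nu>0$, every solution with $y(0)=\zeta(0)=0$ and $\mathcal E(0)\ge c_2\nu^{-\alpha}$ satisfies $|x_u(t)|\to\infty$.

*Proof.* We have $v=\Omega\xi$, where
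$$
\Omega:=(1+|\xi|^2)^{p/2-1}=(1+pU_u)^{-1/\alpha}\le1 .\tag{9}
$$
Direct calculation gives $0<\nabla^2U_u\le\Omega I$ and $(\nabla^2U_u)\mathbb Jv=\Omega\mathbb Jv$. Also, $|v|^2\le2U_u$, and $|v|^2/U_u\to0$ as $|\xi|\to\infty$.

Write $S=S_s+\nu\mathbb J$ with $S_s$ symmetric. With $\sigma:=\zeta-v$ and $P_1:=P+I$, (3) yields
$$
\dot v=\Omega\mathbb Jv+(\nabla^2U_u)y,\qquad
\dot y=-P_1y+\sigma,\qquad
\dot\sigma=-My-\dot v .\tag{10}
$$
All constants below are uniform for small $E$.

(i) Put $\varrho:=\Omega|v|$ and $W:=U+\frac12\zeta^\top S_s\zeta$. The Jacobian of $\xi\mapsto\Omega v$ has norm at most $\Omega^2$, so $|\frac d{dt}(\Omega v)|\le\varrho+|y|$. Consequently,
$$
\begin{aligned}
\dot W&=-y^\top P_1y+\nu\,\zeta^\top\mathbb JMy,\\
\tfrac d{dt}(-y^\top\sigma)&\le-|\sigma|^2+C|y|(|y|+|\sigma|+\varrho),\\
\tfrac d{dt}(\Omega\,\sigma^\top\mathbb Jv)&\le-\varrho^2+C|y|\varrho+|\sigma|(\varrho+|y|).
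\end{aligned}
$$
Consider
$$
\mathcal L:=W-\varepsilon^2y^\top\sigma+\varepsilon^3\Omega\,\sigma^\top\mathbb Jv .
$$
In the variables $|y|$, $\varepsilon|\sigma|$, $\varepsilon^{3/2}\varrho$, all the adverse terms not containing $\nu$ have coefficients $O(\varepsilon^{1/2})$. Fixing a small $\varepsilon$, we get $c\mathcal E\le\mathcal L\le C\mathcal E$ and
$$
\dot{\mathcal L}\le-c(|y|^2+|\sigma|^2+\varrho^2)+C\frac{|\nu|}{\Omega}|y|(\varrho+|\sigma|).
$$
The right–hand side is negative definite wherever $\Omega\ge C_0|\nu|$, for a suitable $C_0$. By (9), for small $\delta$ this region contains a sublevel set $\{\mathcal L\le c|\nu|^{-\alpha}\}$. It is the whole space if $\nu=0$. Near the equilibrium all the bounds are quadratic, which gives exponential stability.

(ii) Define $F:=U_u+\frac12v^\top S_sv+v^\top S\sigma$. Since $\dot U_u=v^\top y$ and $y=-S(\dot\sigma+\dot v)$,
$$
\dot F=-\nu\,v^\top\mathbb J\dot v+\dot v^\top S\sigma
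=\nu\Omega|v|^2-\nu\,v^\top\mathbb J(\nabla^2U_u)y+\dot v^\top S\sigma .
$$
Let $w:=\mathrm{col}(y,\sigma)$. By (10), $w$ obeys a linear system with input $\dot v$, which is Hurwitz at $E=0$. Hence there is a positive definite quadratic form $Z(w)$ with $\dot Z\le-|w|^2+C|\dot v|^2$ for all small $E$.

Put $\mathcal C:=F-Z$. Using $|\dot v|\le\Omega(|v|+|y|)$ and Young's inequality,
$$
\dot{\mathcal C}\ge(\nu-C\Omega)\,\Omega|v|^2+(\tfrac12-C\Omega^2)|w|^2 .
$$
By (9), there is a threshold $\ell=C\nu^{-\alpha}$ such that
$$
U_u\ge\ell\quad\Longrightarrow\quad\dot{\mathcal C}\ge\tfrac12\nu\Omega|v|^2+\tfrac14|w|^2 .\tag{11}
$$
Moreover, for some constant $C_1$,
$$
U_u-C(|v|^2+|w|^2)\le\mathcal C\le C_1U_u .\tag{12}
$$

Initially $|w|=|v|$ and $U_u=\mathcal E$. For large $c_2$, it follows that $\mathcal C(0)\ge\frac12\mathcal E(0)>C_1\ell$. By (11) and (12), $\mathcal C$ then increases and $U_u>\ell$ for all $t\ge0$.

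Suppose that $\mathcal C$ were bounded. By (12), at each time either $U_u$ would lie below a fixed constant or $|w|\ge1$. In both cases (11) bounds $\dot{\mathcal C}$ away from zero, a contradiction. Hence $\mathcal C\to\infty$, and $U_u\to\infty$ by (12). ∎

For non–diagonal $K_I$, the largest tolerance on $|E|$ that guarantees convergence from a large energy level $\mathcal E$ is therefore of exact order $\mathcal E^{-(2-p)/p}$.

### B. An almost linear plant

In (8), the slow motions come from the flattening of the energy at infinity. They can also arise as combination frequencies of two fast modes.

Let $\xi=\mathrm{col}(w,s)$ and $s=\mathrm{col}(s_1,s_2)$, with $w,s_1,s_2\in\mathbb R^2$. With $\lambda=\sqrt2$, take
$$
J_{uu}=\mathrm{diag}\{\mathbb J,\mathbb J,\lambda\mathbb J\},\quad
J_{ua}=\mathrm{col}(I,0,0),\quad J_{aa}=0,\quad
R=\mathrm{diag}\{0_{6\times6},I\}.\tag{13}
$$

**Proposition 4.** Consider (13). For every $K_P>0$, every non–diagonal $K_I>0$ and every $\varepsilon_0>0$, there is an admissible pair with $H\in C^\infty$ and $\sup|\nabla^2H-I|\le\varepsilon_0$ such that:

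(i) for $E=0$, the loop is GAS and locally exponentially stable;

(ii) for each term of a sequence $E_k\to0$, the loop has a solution along which $y$ is a nonzero sinusoid.

*Proof.* Choose positive integers $a_k,b_k$ such that $\omega_k:=a_k-\lambda b_k$ is positive, small and tends to zero. The matrices $J,R$ of (8) violate (C), by Corollary 1. Applying Lemma 3 to them at $\omega_k$ gives $E_k\to0$ and vectors $\hat\xi_k,\hat v_k,\hat y_k,\hat\zeta_k\in\mathbb C^2$. Put $f_k:=\hat v_k-\hat\xi_k$. By that lemma, $f_k\ne0$ and $\hat v_k^\dagger f_k$ is real.

Introduce action–angle coordinates $s_i=\sqrt{2I_i}\,\mathrm{col}(\cos\theta_i,-\sin\theta_i)$, and let $\psi_k:=a_k\theta_1-b_k\theta_2$. Take a smooth $\beta:\mathbb R\to[0,1]$, supported in $(\frac12,2)$ and equal to one near $1$. The functions $\beta_k(s):=\beta(4^{-k}|s_1|)\,\beta(4^{-k}|s_2|)$ have disjoint supports. Define
$$
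F(s):=\varepsilon\Big(1-\sum_k\beta_k\Big)(s_1+s_2)+\sum_k\varepsilon_k\beta_k\,\mathrm{Re}(f_ke^{j\psi_k}).
$$
Write $\langle s\rangle:=(1+|s|^2)^{1/2}$. If the $\varepsilon_k>0$ are small enough, the derivatives of $F$ of order $i=0,1,2$ are bounded by $C\varepsilon\langle s\rangle^{1-i}$.

Take a smooth $\chi$ equal to one on $[0,1]$ and zero on $[2,\infty)$, and set
$$
U_u:=\tfrac12|\xi|^2+\chi\big(|w|^2/\langle s\rangle^2\big)\big(w^\top F+\tfrac12|F|^2\big).
$$
The product rule gives $|\nabla^2U_u-I|\le C\varepsilon$. For small $\varepsilon$, $U_u$ is therefore a profile with the required bound, and $|F|<\langle s\rangle$. Furthermore,
$$
U_u=\tfrac12|w+F(s)|^2+\tfrac12|s|^2\qquad\text{for }|w|<\langle s\rangle.\tag{14}
$$

(i) Along a solution of (6), $\nabla_wU_u=0$ and $w$ is constant. Strict convexity in $w$ and (14) give $w=-F(s)$. Hence $\dot s_1=\mathbb Js_1$ and $\dot s_2=\lambda\mathbb Js_2$.

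Since $\lambda$ is irrational, $F$ must be constant on the whole set where $|s_1|$ and $|s_2|$ take their initial values. On this set the $\beta_k$ are constant, and $F$ is a combination of the distinct harmonics $\theta_1,\theta_2,\psi_k$. Unless $s=0$, at least one of them has a nonzero coefficient. Thus $s=0$ and $w=0$, and Lemma 1 gives GAS. The loop is linear near the equilibrium, so local stability is exponential.

(ii) In the open region where $\beta_k\equiv1$ and (14) holds, $F$ depends only on $\psi_k$. With $v_w:=w+F$, the equations for $s$ are
$$
\dot\theta_1=1,\qquad\dot\theta_2=\lambda,\qquad
\dot I_1=-a_k\,v_w^\top\partial_{\psi_k}F,\qquad
\dot I_2=\lambda b_k\,v_w^\top\partial_{\psi_k}F .
$$
Take $\theta_1=t$ and $\theta_2=\lambda t$, so that $\psi_k=\omega_kt$, and let
$$
(w,y,\zeta)=\varepsilon_k\,\mathrm{Re}[(\hat\xi_k,\hat y_k,\hat\zeta_k)e^{j\omega_kt}].
$$
Then $v_w=\varepsilon_k\mathrm{Re}(\hat v_ke^{j\omega_kt})$. By Lemma 3, the equations for $w,y,\zeta$ hold with $E=E_k$.

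The mean of $v_w^\top\partial_{\psi_k}F$ is $-\frac12\varepsilon_k^2\,\mathrm{Im}(\hat v_k^\dagger f_k)=0$. So $I_1$ and $I_2$ are periodic, with oscillation proportional to $\varepsilon_k^2$. Start from $|s_1|=|s_2|=4^k$. For small enough $\varepsilon_k$ the motion stays in the region considered, and it is an exact solution of (3). ∎

## VII. CONCLUDING REMARKS

Accurate parameter estimates do not, by themselves, preserve the global properties of PI–PBC, even when the nominal loop is GAS and locally exponentially stable. For the pH systems (1) under Assumptions 1 and 2, condition (C) identifies exactly the integral gains for which they do so for every admissible energy. When $\mathcal V=\mathbb R^m$, the family of integral gains in [1] cannot be enlarged within (2).

Our positive results use constant interconnection and damping matrices and strong convexity in the actuated coordinates. We have not determined the corresponding condition without these hypotheses, nor whether the upper Hessian bound in Proposition 2 is needed.
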